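# How much can noncompliance improve the accuracy of a randomized trial?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an indirect experiment the encouragement is randomized and the subjects choose their own treatment. This paper asks whether such an experiment can measure the average treatment effect with fewer subjects than a perfectly controlled trial, when the analyst may assume nothing about how the subjects choose. For two treatments and finitely many response levels, we show that it can, and we find the limits of the advantage in large samples. If every combination of untreated and treated response levels occurs in the population, the sample size can be reduced by a factor of at most 2 for one confidence limit, and at most 3/2 when both limits must be accurate. Both constants are best possible. Without this condition there is no ceiling. When the effect is constant, suitable noncompliance yields valid intervals of length $O(1/N)$ from $N$ subjects, and Sperner's theorem gives the exact number of arms needed. For binary responses with all four response pairs present, we find a pattern of noncompliance that is optimal for one limit. It beats perfect compliance unless the two success rates add up to one.

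## 1. Introduction

A trial with perfect compliance is the standard against which other experiments are judged. When subjects select their own treatment, the average effect can in general only be bounded [2,7,11], and noncompliance is therefore counted as a loss of information.

Pearl [10, Section 5] showed that the loss is not inevitable. In his story of Dr. Pearson, half the students in a comparison of two schools leave the school assigned to them, and yet the data determine the effect exactly. The story sets sampling error aside. It thus leaves open whether Dr. Pearson, with his 200 students, would have learned more had they all complied.

We take up this question in general. Fix a population, and consider all encouragement designs and all ways in which the subjects might react to them. Require confidence limits that are valid whatever the population and whatever its behavior. How does the sample size then compare with that of the best controlled trial on the same population?

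It is known that choices can carry information about the joint distribution of a subject's two potential responses, beyond the marginals that a controlled trial reveals. This has been shown when subjects are assumed to pick the better treatment [5], when observational and experimental data are combined [15], and in the instrumental model itself, where the compatible joint distributions are completely characterized [13]. The average effect, however, depends only on the marginals. Work on sampling error has studied inference on bounds within a given experiment [1,4,6], efficient allocation under additional identifying assumptions [9], and the design of encouragements under partial identification [3]. To our knowledge, it has not asked whether self-selection can improve on perfect compliance, or by how much.

The answer depends on which pairs of potential responses occur in the population. If all combinations occur, the advantage is limited by sharp universal constants. If some are absent, the subjects' choices can demonstrate their absence, and the advantage can be arbitrarily large.

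## 2. Problem statement

Each of $N$ independent subjects is assigned to an arm $Z\in\{1,\dots,m\}$, with known probabilities $w_z>0$. The subject chooses a treatment $D\in\{0,1\}$ and shows a response $Y$ in a known finite set $\mathcal Y\subset\mathbb R$.

A subject's *type* is $u=(y_0,y_1,d_1,\dots,d_m)$, where $y_d$ is the response to treatment $d$ and $d_z$ is the choice made in arm $z$. As in [10], $Z$ is independent of the type, $D=d_Z$, and $Y=y_D$. A *model* $M$ is any distribution over types. It determines the observed distribution $P$ of $(Z,D,Y)$ and the average effect

$$\alpha=E[\tau],\qquad \tau=y_1-y_0 .$$

We call the distribution $Q$ of $(y_0,y_1)$ the *population*. Its support is $S$, and the standard deviations of $y_0,y_1$ are $\sigma_0,\sigma_1$, not both zero. An *indirect experiment on $Q$* consists of arms, assignment probabilities, and a model with marginal $Q$.

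Fix $\gamma\in(0,1/2)$. A lower confidence limit $L_N$ is *valid* if $L_N\le\alpha$ with probability at least $1-\gamma$ in every model with the given arms and assignment probabilities. In particular, the analyst is told nothing about $Q$ or $S$.

Accuracy can be described by a variance. For a function $X(z,d,y)$, write

$$X[u]=\sum_z w_z\,X(z,d_z,y_{d_z}).$$

Call $X$ a *lower score* if $X[u]\le\tau(u)$ for every conceivable type. Then $E_PX\le\alpha$ in every model. These are the dual solutions of the linear program of Balke and Pearl [2]. A score is *tight* for $M$ if $E_PX=\alpha$. Define

$$V_-=\min\{\operatorname{Var}_P X:\ X\text{ is a tight lower score}\},\tag{1}$$

with $V_-=\infty$ if there is none. Upper scores and $V_+$ are defined by reversing the inequality.

**Proposition 1.** *Let $\Phi$ be the standard normal distribution function and $\zeta=\Phi^{-1}(1-\gamma)$. For every sequence of valid lower limits, every model, and every $t>0$,*

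$$\limsup_{N\to\infty}\ \Pr\big(L_N>\alpha-t/\sqrt N\big)\le\Phi\big(t/\sqrt{V_-}-\zeta\big),\tag{2}$$

*where the right side is $1$ if $V_-=0$ and $\gamma$ if $V_-=\infty$. A single valid sequence, which does not depend on the model, attains this value as a limit whenever $V_-<\infty$. The corresponding statements hold for upper limits and $V_+$.*

This proposition is a tool, assembled from standard ingredients in Appendix A. It says that the number of subjects needed to bring the lower limit within a small distance $\varepsilon$ of $\alpha$, with a prescribed probability, is proportional to $V_-/\varepsilon^2$.

A controlled trial that treats a fraction $\pi$ of its subjects has the corresponding variance $\sigma_1^2/\pi+\sigma_0^2/(1-\pi)$. The best allocation [8] gives

$$V_c=(\sigma_0+\sigma_1)^2 .$$

We call $V_c/V_-$ the *one-sided gain* of an indirect experiment, and $V_c/\max(V_-,V_+)$ its *two-sided gain*. A gain of $g$ means that the controlled trial needs $g$ times as many subjects.

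## 3. Summary of results

Call a population *unrestricted* if $S$ is a product set, so that any untreated level and any treated level that occur separately also occur together. More generally, call $S$ *closed* if

$$(y_0,y_1),\,(y_0',y_1')\in S\quad\Longrightarrow\quad\big(\min(y_0,y_0'),\ \max(y_1,y_1')\big)\in S .$$

Product sets are closed, and so is $\{y_1\ge y_0\}$. For two subjects, write $\Delta_d=|y_d-y_d'|$. Expectations of these quantities refer to two independent draws.

**Theorem 1 (one limit).**

*(a) If $S$ is closed, every indirect experiment, with any number of arms, satisfies*

$$V_-\ \ge\ \sigma_0^2+\sigma_1^2+E[\Delta_0\Delta_1]\ \ge\ V_c/2 .\tag{3}$$

*For an unrestricted population the same bound holds for $V_+$.*

*(b) One-sided gains arbitrarily close to 2 occur with two arms and independent binary potential responses.*

*(c) If $S$ is not closed, arbitrarily large one-sided gains occur among populations with support $S$, provided the response levels may be given new values in the same order.*

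An experiment that must be accurate at both ends faces a stricter limit.

**Theorem 2 (both limits).** *For an unrestricted population, every indirect experiment with $P(D=1)=\pi$ satisfies*

$$\frac{V_-+V_+}{2}\ \ge\ \frac{\sigma_1^2}{\pi+\frac12(1-\pi)}+\frac{\sigma_0^2}{(1-\pi)+\frac12\pi}\ \ge\ \frac23\,V_c .\tag{4}$$

*The supremum of the two-sided gain, over all finite response sets, unrestricted populations, and indirect experiments, is exactly $3/2$.*

Eq. (4) can be compared directly with the variance of a controlled trial. At the very best, each subject counts as one observation on the treatment chosen and half an observation on the treatment declined.

At the opposite extreme from unrestricted populations are those in which each potential response determines the other. There an indirect experiment can do as well as one that observes both responses of every subject.

**Theorem 3 (linked responses).** *Every indirect experiment has $V_\pm\ge\operatorname{Var}\tau$. Let $m\ge2$ and $n=|S|$.*

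*(a) If no two pairs in $S$ share a value of $y_0$ or a value of $y_1$, and*

$$n\le\binom{m}{\lfloor m/2\rfloor},\tag{5}$$

*then some experiment with $m$ arms has $V_-=V_+=\operatorname{Var}\tau$.*

*(b) An experiment with $m$ arms and $V_-=V_+=0$ exists if and only if $\tau$ is constant on $S$ and Eq. (5) holds.*

*(c) There is a confidence interval, valid in every model, whose length is $O(1/N)$ whenever $V_-=V_+=0$.*

By Proposition 1, part (b) lists all the cases in which both limits can approach $\alpha$ faster than $N^{-1/2}$.

For binary responses we can find the best experiment for a given population. Write $q_{ij}=Q(y_0=i,y_1=j)$ and $r=1-q_{10}$.

**Theorem 4 (binary responses).** *Let $\mathcal Y=\{0,1\}$ and let all four $q_{ij}$ be positive. The minimum of $V_-$ over all indirect experiments is*

$$V^*=\frac{q_{10}(r+q_{01})^2+\Big(\sqrt{q_{00}(r-q_{00})}+\sqrt{q_{11}(r-q_{11})}\Big)^2}{r}.\tag{6}$$

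*It is attained with two arms, labelled $0$ and $1$, and the behavior $d_z=y_z$. Moreover, $V^*<V_c$ unless $E[y_0]+E[y_1]=1$, in which case $V^*=V_c$.*

Under this behavior, subjects helped by the treatment comply. Those harmed by it are contrarians, who do the opposite of what they are assigned. Those who succeed either way always take the treatment, and those who fail either way never do.

## 4. Example 1: a second episode for Dr. Pearson

### 4.1. The data

Suppose that Dr. Pearson repeats his study, assigning 100 students to school A (coded 0) and 100 to school B (coded 1). Again half of each group changes schools. This time every student who stayed passes the examination, and every student who switched fails.

| Assigned | Attended | Students | Passed |
|---|---|---|---|
| A | A | 50 | 50 |
| A | B | 50 | 0 |
| B | A | 50 | 0 |
| B | B | 50 | 50 |

Such data arise when half the students are compliers who pass anywhere and half are contrarians who fail anywhere. A controlled trial of 200 such students would give a 95% interval for $\alpha$ with half-width about $0.139$.

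### 4.2. The data explained

A student who would pass only in B shows $Y=D$, whichever school the student attends. A student who would pass only in A shows $Y\ne D$. Hence, in every model,

$$-P(Y\ne D\mid Z=1)\ \le\ \alpha\ \le\ P(Y=D\mid Z=0).\tag{7}$$

These are instances of Manski's bounds [7]. Neither event in Eq. (7) occurs in the table. With no occurrences in 100 trials, the exact 97.5% upper limit for a probability is $1-0.025^{1/100}\approx0.036$. The resulting 95% interval, valid under any pattern of self-selection, is approximately

$$-0.036\le\alpha\le0.036 .$$

The controlled trial would need about 2,900 students to match it. That trial cannot tell whether the students who pass in A are the ones who would pass in B. The students' choices show that they are.

This is the case $m=n=2$ of Theorem 3(b).

## 5. Example 2: a treatment with low success rates

Let the success rates be 10% without treatment and 20% with it, the two potential responses being independent. Then

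$$(q_{00},q_{01},q_{10},q_{11})=(0.72,\ 0.18,\ 0.08,\ 0.02),\qquad V_c=0.490,\qquad V^*\approx0.392 .$$

The optimal experiment encourages about 74% of the subjects, and only one in five of those encouraged takes the treatment. Nevertheless, its lower limit needs 20% fewer subjects than that of the controlled trial.

The gain here is one-sided. Subjects who never take the treatment might have benefited from it, so $V_+=\infty$.

## 6. Why is the gain limited?

We first rewrite Eq. (1) in terms of the population. Given $X$, put

$$a_z(y)=w_zX(z,0,y),\qquad b_z(y)=w_zX(z,1,y),\qquad F_z(y_0,y_1)=\max\{a_z(y_0),b_z(y_1)\}.$$

**Lemma 1.** *The function $X$ is a tight lower score if and only if*

*(i) $\sum_zF_z\le\tau$ on $\mathcal Y^2$, with equality on $S$; and*

*(ii) in every arm, each type of positive probability chooses a treatment that attains the maximum in $F_z$.*

*Minimizing over such functions,*

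$$V_-=\min\sum_z\frac{\operatorname{Var}_QF_z}{w_z}.\tag{8}$$

*The same holds for $V_+$, with functions $G_z=\min\{A_z(y_0),B_z(y_1)\}$, the reverse inequality in (i), and choices attaining the minimum in (ii).*

*Proof.* The maximum of $X[u]$ over the choices $d_1,\dots,d_m$ is $\sum_zF_z(y_0,y_1)$. A lower score is tight exactly when $X[u]=\tau(u)$ for all types of positive probability. This gives (i) and (ii).

The sum in Eq. (8) is $E[\operatorname{Var}(X\mid Z)]$. Adding a constant $c_z$ to both $a_z$ and $b_z$, with $\sum_zc_z=0$, preserves this sum and both conditions. The constants can be chosen to make $E[X\mid Z]$ constant. ∎

Since the weights sum to one, the Cauchy–Schwarz and triangle inequalities give

$$\sum_z\frac{\operatorname{Var}F_z}{w_z}\ \ge\ \Big(\sum_z\operatorname{sd}F_z\Big)^2\ \ge\ \operatorname{Var}\tau .\tag{9}$$

*Proof of Theorem 1(a).* Assume $V_-<\infty$ and take minimizing functions $F_z$. Let $u,u'\in S$ be two response pairs, and let $v=(\min(y_0,y_0'),\max(y_1,y_1'))\in S$. Each coordinate of $v$ comes from $u$ or $u'$, so

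$$F_z(v)\le\max\{F_z(u),F_z(u')\}=\tfrac12\big(F_z(u)+F_z(u')+|F_z(u)-F_z(u')|\big).$$

Also $\tau(v)=\frac12(\tau(u)+\tau(u')+\Delta_0+\Delta_1)$. Summing over $z$ and using (i) gives

$$\sum_z|F_z(u)-F_z(u')|\ge\Delta_0+\Delta_1 ,$$

and hence $\sum_z(F_z(u)-F_z(u'))^2/w_z\ge(\Delta_0+\Delta_1)^2$. Averaging over independent $u,u'$ and dividing by two yields Eq. (3). The statement for $V_+$ follows by negating all responses. ∎

The proof rests on the presence of the mixed pair $v$. In Example 1 this would be a student who passes only in B, and there are none.

## 7. Concluding remarks

Perfect compliance is not, in general, the most informative behavior that subjects can adopt, even for estimating the average effect. The analyst need not know that a more informative behavior is present, since the procedure of Proposition 1 exploits it automatically. In unrestricted populations, however, no system of incentives can save more than half of the subjects for one limit, or more than a third for both.

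These results have three limitations. First, the favorable experiments require choices closely related to potential responses, and we do not claim that an experimenter can induce such choices. Second, the variances describe large samples from a fixed population, so very rare response pairs may matter only at very large $N$. Third, neither experiment in the comparison uses covariates or repeated measurements.

The constant $3/2$ is approached below with four response levels. We have not determined the best two-sided constant for binary responses.

## Appendix A. Proof of Proposition 1

We treat lower limits. Let $o=(z,d,y)$ denote an observation, and let $P_u$ be its distribution for a subject of type $u$. Thus $X[u]=\sum_oP_u(o)X(o)$.

**The bound.** If $V_-=\infty$, linear programming duality gives a model with the same $P$ and a smaller effect. Validity in that model gives Eq. (2). If $V_-=0$ there is nothing to prove.

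Otherwise, minimize $\frac12E_P(X-\alpha)^2$ subject to $X[u]\le\tau(u)$ for all $u$, with equality where $M(u)>0$. The minimum is attained, because the restrictions of feasible functions to the support of $P$ form a closed polyhedron. The constraints are linear, so there are Lagrange multipliers $H(u)$, nonnegative where $M(u)=0$, such that

$$P(o)(X(o)-\alpha)+\sum_uH(u)P_u(o)=0,\qquad H(u)\big(X[u]-\tau(u)\big)=0 .$$

Summing the first equation over $o$ gives $\sum_uH(u)=0$. Multiplying it by $X(o)$ before summing gives $\sum_uH(u)\tau(u)=-V_-$.

For small $\theta>0$, therefore, $M+\theta H$ is a model. Its effect is $\alpha-\theta V_-$ and its observed distribution is

$$P_\theta=P\cdot\big(1-\theta(X-\alpha)\big).$$

Take $\theta=t/(V_-\sqrt N)$. By validity, the event in Eq. (2) has probability at most $\gamma$ under $P_\theta$. Taylor expansion and the central limit theorem show that the log likelihood ratio of $P^N$ to $P_\theta^N$ is asymptotically normal. Its limiting variance is $t^2/V_-$, and its limiting mean is $t^2/(2V_-)$ under $P$ and $-t^2/(2V_-)$ under $P_\theta$. The Neyman–Pearson lemma gives Eq. (2); compare [16, Chapter 15].

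**Attainment.** We select a score on a pilot sample, as in [6], and then use a finite-sample valid limit for its mean, in the spirit of [12].

Write the polyhedron of lower scores as $\operatorname{conv}\mathcal A+\operatorname{cone}\mathcal R$, with $\mathcal A,\mathcal R$ finite. Let $\hat P$ be the empirical distribution of the first $n_0=\lceil\sqrt N\rceil$ subjects, and put $\rho=n_0^{-1/3}$. Retain the members of $\mathcal A$ whose $\hat P$-mean is within $\rho$ of the largest, and the members of $\mathcal R$ whose $\hat P$-mean is at least $-\rho$. On the polyhedron that they generate, let $\hat X$ minimize

$$\operatorname{Var}_{\hat P}X+\rho\|X\|^2 ,$$

where the norm is Euclidean. This $\hat X$ is always a lower score.

Let $\hat\mu$ and $\hat\sigma$ be its empirical mean and standard deviation on the remaining $k=N-n_0$ subjects, and let $K=1+\max|\hat X|$. Set

$$L_N=\hat\mu-\zeta_k\,\frac{\hat\sigma+Kk^{-1/8}}{\sqrt k},\qquad \zeta_k=\Phi^{-1}\big(1-\gamma+Ck^{-1/4}\big),$$

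with $L_N=-\infty$ if $k=0$ or $Ck^{-1/4}\ge\gamma$. Here $C$ is a sufficiently large constant depending only on $\gamma$.

To check validity, condition on the pilot sample. Let $\mu\le\alpha$ and $\sigma$ be the true mean and standard deviation of $\hat X$.

- If $\sigma<Kk^{-1/4}$, Chebyshev's inequality gives $\Pr(L_N>\mu)\le k^{-1/4}/\zeta^2$.
- If $\sigma\ge Kk^{-1/4}$, the Berry–Esseen error for $\hat\mu$ is $O(k^{-1/4})$. Also $E|\hat\sigma^2-\sigma^2|=O(K^2k^{-1/2})$, so $\sigma\le\hat\sigma+Kk^{-1/8}$ except with probability $O(k^{-1/4})$.

The implied constants are absolute, so in both cases $\Pr(L_N>\mu)\le\gamma$ for large $C$.

Now suppose $V_-<\infty$, and let $X^*$ attain Eq. (1). With probability tending to one, the retained polyhedron is exactly the set of tight scores, and

$$|\operatorname{Var}_{\hat P}X-\operatorname{Var}_PX|\le\tfrac12\rho\|X\|^2\quad\text{for all }X .$$

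On that event,

$$V_-\le\operatorname{Var}_P\hat X\le V_-+\tfrac32\rho\|X^*\|^2-\tfrac12\rho\|\hat X\|^2 .$$

Thus $\hat X$ is tight, it stays bounded, and its variance tends to $V_-$. Consequently $\sqrt N(L_N-\alpha)$ converges to the normal law with mean $-\zeta\sqrt{V_-}$ and variance $V_-$, which gives equality in Eq. (2). ∎

## Appendix B. Proof of the two-sided inequality

Assume that $V_-$ and $V_+$ are finite, and take minimizing functions $F_z,G_z$ from Lemma 1. Fix two types $u,u'$ of positive probability. Their response pairs are $(y_0,y_1)$ and $(y_0',y_1')$, labelled so that $y_1\le y_1'$. Let $e_d$ be the total weight of the arms in which both types choose treatment $d$.

Give each arm two indices, $(z,F)$ and $(z,G)$, each of weight $w_z$. For an index $j$, let $f_j$ be $F_z(u')-F_z(u)$ or $G_z(u')-G_z(u)$, respectively. We first prove

$$\sum_j\frac{f_j^2}{w_j}\ \ge\ \frac{4\Delta_0^2}{1+e_0}+\frac{4\Delta_1^2}{1+e_1}.\tag{10}$$

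**Step 1: the indices that account for $\Delta_1$.** Let $J_1$ contain $(z,F)$ when $b_z(y_1')>F_z(u)$, and $(z,G)$ when $B_z(y_1)<G_z(u')$. Since the population is unrestricted, $v=(y_0,y_1')$ and $v'=(y_0',y_1)$ belong to $S$.

The differences $F_z(v)-F_z(u)$ sum to $\Delta_1$. Such a difference is positive exactly when $(z,F)\in J_1$, and then $F_z(v)=b_z(y_1')\le F_z(u')$.

The differences $G_z(u')-G_z(v')$ also sum to $\Delta_1$. Such a difference is positive exactly when $(z,G)\in J_1$, and then $G_z(v')=B_z(y_1)\ge G_z(u)$.

It follows that $f_j>0$ on $J_1$ and $\sum_{J_1}f_j\ge2\Delta_1$.

Suppose that both indices of an arm lie in $J_1$. Since $b_z(y_1')>a_z(y_0)$, subjects with response pair $v$ take the treatment in that arm. Their choice must also attain the minimum in $G_z$, so

$$A_z(y_0)\ge B_z(y_1')>B_z(y_1).$$

Hence $u$ takes the treatment. Likewise, $B_z(y_1)<A_z(y_0')$ forces subjects with pair $v'$ to take the treatment, so

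$$a_z(y_0')\le b_z(y_1)<b_z(y_1').$$

Hence $u'$ takes it too. The total weight of $J_1$ is therefore at most $1+e_1$.

**Step 2: the indices that account for $\Delta_0$.** Put $(s,s')=(u,u')$ if $y_0\ge y_0'$, and $(s,s')=(u',u)$ otherwise. Let $J_0$ contain $(z,F)$ when $a_z(y_0(s'))>F_z(s)$, and $(z,G)$ when $A_z(y_0(s))<G_z(s')$.

Exchanging the treatments and negating the responses preserves $\tau$ and turns $J_0$ into the set of Step 1. Therefore

$$\sum_{J_d}|f_j|\ge2\Delta_d,\qquad \sum_{J_d}w_j\le1+e_d\qquad(d=0,1).\tag{11}$$

We also have

$$\sum_{J_0\cup J_1}|f_j|\ge2(\Delta_0+\Delta_1).\tag{12}$$

Indeed, if $y_0<y_0'$, then $f_j<0$ on $J_0$, so the two sets are disjoint. If $y_0\ge y_0'$, the definitions show that every index with $f_j>0$ lies in $J_0\cup J_1$, while $\sum_jf_j=2(\tau(u')-\tau(u))=2(\Delta_0+\Delta_1)$.

**Step 3: combining the two sets.** Put $\lambda_d=2\Delta_d/(1+e_d)$. Let $\mu_j$ be the largest $\lambda_d$ with $j\in J_d$, or zero if there is none. If $\lambda_1\ge\lambda_0$, then

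$$\mu=\lambda_0\mathbf 1_{J_0\cup J_1}+(\lambda_1-\lambda_0)\mathbf 1_{J_1},$$

and symmetrically in the other case. Eqs. (11) and (12) give

$$\sum_j\mu_j|f_j|\ge2\sum_d\lambda_d\Delta_d,\qquad \sum_jw_j\mu_j^2\le\sum_d\lambda_d^2(1+e_d).$$

Summing the inequality $f_j^2/w_j\ge2\mu_j|f_j|-w_j\mu_j^2$ proves Eq. (10).

**Step 4: averaging.** Both sides of Eq. (10) are symmetric in $u,u'$. Draw these types independently from $M$. The left side has expectation $2(V_-+V_+)$. With $\pi_z=P(D=1\mid Z=z)$,

$$E[\Delta_1^2]=2\sigma_1^2,\qquad E[\Delta_1^2e_1]=\sum_z2w_z\pi_z^2\operatorname{Var}(y_1\mid d_z=1)\le2\pi\sigma_1^2 ,$$

because $\pi_z\operatorname{Var}(y_1\mid d_z=1)\le\sigma_1^2$. By Cauchy–Schwarz,

$$E\Big[\frac{\Delta_1^2}{1+e_1}\Big]\ge\frac{2\sigma_1^2}{1+\pi},\qquad\text{and similarly}\qquad E\Big[\frac{\Delta_0^2}{1+e_0}\Big]\ge\frac{2\sigma_0^2}{2-\pi}.$$

This proves the first inequality in Eq. (4). The second follows from Cauchy–Schwarz, since the two denominators there add up to $3/2$. ∎

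## Appendix C. Construction of extremal experiments

The following lemma lets us design an experiment for a few response pairs and then add the others at little cost.

**Lemma 2.** *Let $Q^*$ be a distribution concentrated in $S\subseteq\mathcal Y^2$. Suppose we are given weights $w_z$, choice rules $d_z(y_0,y_1)$, and functions $F_z=\max\{a_z,b_z\}$ whose maxima the rules attain on $S$. Suppose that $\sum_zF_z\ge\tau$ on $S$, with equality on the support of $Q^*$. Put $W=\sum_z\operatorname{Var}_{Q^*}(F_z)/w_z$.*

*For $0<\kappa<1$, multiply the weights by $1-\kappa$. For each $c\in\mathcal Y$, add an arm of weight $\kappa/|\mathcal Y|$ in which subjects take the treatment exactly when $y_0=c$. On the populations $Q_\eta=(1-\eta)Q^*+\eta\,\mathrm{Unif}(S)$, this experiment satisfies*

$$\limsup_{\eta\downarrow0}V_-\le W/(1-\kappa).$$

*The corresponding statement holds for $V_+$, with the same added arms, given functions $G_z$ whose minima the rules attain and with $\sum_zG_z\le\tau$ on $S$, equality holding on the support of $Q^*$.*

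*Proof.* Let $h=\max(\sum_zF_z-\tau,0)$. In the added arm $c$, set

$$a_c(c)=-\max h,\qquad a_c(y)=0\ \ (y\ne c),\qquad b_c(y)=-h(c,y).$$

The rule attains the maximum, which equals $-h(y_0,y_1)\mathbf 1\{y_0=c\}$. The sum over all arms is now $\min(\sum_zF_z,\tau)$, so Lemma 1 applies. The added functions vanish on the support of $Q^*$, and their variances tend to zero with $\eta$.

For upper scores, use $h=\max(\tau-\sum_zG_z,0)$ and reverse the signs of the added functions. ∎

*Proof of sharpness in Theorem 2.* Let $0<p<1/4$ and $\ell=1/(2\sqrt p)$. Take $\mathcal Y=\{-1,0,1,\ell\}$ and $S=\{-1,0,1\}\times\{0,\ell\}$. Let $Q^*$ give mass $(1-p)/2$ to each of $(-1,0)$ and $(1,0)$, and mass $p$ to $(0,\ell)$. Then $\sigma_0^2=1-p$ and $\sigma_1^2=(1-p)/4$, so $V_c\to9/4$ as $p\to0$.

Use two arms of equal weight. In arm 1, subjects take the treatment exactly when $y_1=\ell$. In arm 2, they take it exactly when $y_0=0$. Define the functions below, with arbitrary values at unlisted levels.

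| | $y_0=-1$ | $y_0=0$ | $y_0=1$ | $y_1=0$ | $y_1=\ell$ |
|---|---|---|---|---|---|
| $a_1,\ b_1$ | $1/2$ | $1/2$ | $-1/2$ | $-1/2$ | $\ell+1/2$ |
| $a_2,\ b_2$ | $1/2$ | $-1/2$ | $-1/2$ | $-1/2$ | $-1/2$ |
| $A_1,\ B_1$ | $1/2$ | $-1/2$ | $-1/2$ | $1/2$ | $-1/2$ |
| $A_2,\ B_2$ | $1/2$ | $\ell+1/2$ | $-1/2$ | $1/2$ | $\ell+1/2$ |

The rules attain all the required maxima and minima on $S$. When $y_1=0$, we have $F_1+F_2=G_1+G_2=\tau$. When $y_1=\ell$, the values at $y_0=-1,0,1$ are

$$F_1+F_2=(\ell+1,\ \ell,\ \ell),\qquad \tau=(\ell+1,\ \ell,\ \ell-1),\qquad G_1+G_2=(0,\ \ell,\ -1).$$

Thus both parts of Lemma 2 apply to the same experiment.

On the three pairs supporting $Q^*$,

$$F_1=G_2=(\tfrac12,-\tfrac12,\ell+\tfrac12),\qquad F_2=G_1=(\tfrac12,-\tfrac12,-\tfrac12).$$

Their variances tend to $1/2$ and $1/4$, so $W\to3/2$ for both limits. Choosing $p$, then $\kappa$, then $\eta$ small gives unrestricted populations whose two-sided gain approaches $(9/4)/(3/2)=3/2$. ∎

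*Proof of Theorem 1(c).* If $S$ is not closed, it contains pairs $u=(y_0,y_1)$ and $u'=(y_0',y_1')$ with $y_0<y_0'$, $y_1<y_1'$, and $(y_0,y_1')\notin S$. Let $Q^*$ be uniform on $\{u,u'\}$. Take two arms of equal weight and a large constant $C$.

- In arm 1 everyone is treated. Set $a_1=-C$, $b_1(y_1)=\tau(u)$, $b_1(y_1')=\tau(u')$, and $b_1=C$ elsewhere.
- In arm 2 nobody is treated. Set $b_2=0$, $a_2=0$ on $\{y_0,y_0'\}$, and $a_2=C$ elsewhere.

Then $F_1+F_2$ equals $\tau$ at $u$ and $u'$. It exceeds $\tau$ at $(y_0',y_1)$ and at every pair outside $\{y_0,y_0'\}\times\{y_1,y_1'\}$. Lemma 2 applies, and under $Q^*$ we have

$$W=\tfrac12(\Delta_1-\Delta_0)^2,\qquad V_c=\tfrac14(\Delta_0+\Delta_1)^2 .$$

If the intervals $[y_0,y_0']$ and $[y_1,y_1']$ share a gap between consecutive levels of $\mathcal Y$, widen that gap. Otherwise widen one gap in each by the same amount. Either way $W$ stays fixed while $V_c\to\infty$. For each such relabelling take $\kappa=1/2$ and $\eta$ small. The resulting gains are unbounded. ∎

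## Appendix D. Proof of Theorem 3

The bound $V_\pm\ge\operatorname{Var}\tau$ follows from Eq. (9) and its counterpart for upper scores.

(a) List the pairs of $S$ as $(y_0^i,y_1^i)$, with effects $\tau_i$. Choose distinct sets $T_1,\dots,T_n$, each consisting of $\lfloor m/2\rfloor$ arms. Let subjects with pair $i$ take the treatment exactly in the arms of $T_i$. Define

$$X(z,0,y_0^i)=\tau_i\ \ (z\notin T_i),\qquad X(z,1,y_1^i)=\tau_i\ \ (z\in T_i),$$

and set $X=-C$ at all other observations. For large $C$, any type that produces one of those other observations in some arm has $X[u]\le\tau(u)$.

Consider a type that never does, and let $T$ be the set of arms in which it is treated. Every $T_i$ is nonempty and proper, so $T$ is also nonempty and proper. Its responses are then some $y_0^i$ and $y_1^j$ with $T_i\subseteq T\subseteq T_j$. This forces $i=j$, and $X[u]=\tau_i=\tau(u)$.

Thus $X$ is a lower score. For every actual subject, its value is that subject's own treatment effect. It is therefore tight, with variance $\operatorname{Var}\tau$. Replacing $-C$ by $C$ gives an upper score with the same property.

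(b) Sufficiency follows from (a). Conversely, suppose $V_-=V_+=0$. Then some lower score and some upper score both equal $\alpha$ at every observation of positive probability. Any conceivable type that produces only such observations has $\alpha\le\tau\le\alpha$. In particular, $\tau=\alpha$ on $S$.

For each pair $i$ choose a type of positive probability, treated in a set $T_i$ of arms. Suppose $T_i\subseteq T_j$. Consider the type with responses $(y_0^i,y_1^j)$ that is treated in $T_i$. In each arm it produces the same observation as type $i$ or type $j$. Hence $y_1^j-y_0^i=\alpha$, which forces $i=j$.

So no $T_i$ contains another. By Sperner's theorem [14], such a family of subsets of an $m$-element set has at most $\binom m{\lfloor m/2\rfloor}$ members.

(c) Let $K=2m|\mathcal Y|$ be the number of possible observations, and let $c=\log(2^K/\gamma)$. Report the range of $\alpha$ over all models that give probability at most $c/N$ to the set of observations absent from the sample.

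Any fixed set of probability greater than $c/N$ is missed by the sample with probability at most $e^{-c}$. A union bound over the $2^K$ sets gives coverage at least $1-\gamma$.

If $V_-=V_+=0$, the two scores in (b) equal $\alpha$ at every observation in the sample. In any retained model their means therefore lie within $O(1/N)$ of $\alpha$. These means enclose the effect in that model, so the interval has length $O(1/N)$. ∎

## Appendix E. Binary responses

*Proof of Theorem 4.* Let a tilde denote conditioning on $(y_0,y_1)\ne(1,0)$. Then

$$\tilde\sigma_1=\sqrt{q_{00}(r-q_{00})}\,/\,r,\qquad \tilde\sigma_0=\sqrt{q_{11}(r-q_{11})}\,/\,r .$$

By the variance decomposition, the standard deviation of any function $F$ is the length of the vector

$$\xi(F)=\Big(\sqrt{q_{10}r}\,\big(\tilde EF-F(1,0)\big),\ \ \sqrt r\ \widetilde{\operatorname{sd}}\,F\Big).$$

Take any functions $F_z$ satisfying Lemma 1. The first coordinates of the $\xi(F_z)$ add up to $\sqrt{q_{10}r}\,(1+q_{01}/r)$.

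For the second coordinates, note that $F_z(0,1)\le\max\{F_z(0,0),F_z(1,1)\}$. Let $F^+$ be the sum of those $F_z$ with $F_z(1,1)\ge F_z(0,0)$, and let $F^-$ be the sum of the rest. Then $F^+(1,1)\ge F^+(0,1)$ and $F^-(0,0)\ge F^-(0,1)$. Since $F^++F^-=\tau$, we obtain

$$F^+(1,1)\ge F^+(0,1)\ge F^+(0,0)+1,\qquad F^-(0,0)\ge F^-(0,1)\ge F^-(1,1)+1 .$$

Between any two of these three response pairs, $F^+$ changes in absolute value at least as much as $y_1$, and $F^-$ at least as much as $y_0$. Hence

$$\sum_z\widetilde{\operatorname{sd}}\,F_z\ \ge\ \widetilde{\operatorname{sd}}\,F^++\widetilde{\operatorname{sd}}\,F^-\ \ge\ \tilde\sigma_1+\tilde\sigma_0 .$$

Eq. (9) and the triangle inequality for the vectors $\xi(F_z)$ now give $V_-\ge V^*$.

For attainment, take $d_z=y_z$ and, for $0\le\beta\le2$, the following functions.

| Arm | $a(0)$ | $a(1)$ | $b(0)$ | $b(1)$ |
|---|---|---|---|---|
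| 1 | $-1$ | $-\beta$ | $-2$ | $0$ |
| 0 | $1$ | $-1$ | $\beta-1$ | $0$ |

The choices attain the maxima. Writing $\mathbf 1_{ij}$ for the indicator of the pair $(i,j)$, these maxima are

$$F_1=-\mathbf 1_{00}-\beta\mathbf 1_{10},\qquad F_0=1-\mathbf 1_{11}-(2-\beta)\mathbf 1_{10},$$

and their sum is $\tau$. Moreover,

$$\xi(F_1)=\big(\sqrt{q_{10}r}\,(\beta-q_{00}/r),\ \sqrt r\,\tilde\sigma_1\big),\qquad \xi(F_0)=\big(\sqrt{q_{10}r}\,(2-\beta-q_{11}/r),\ \sqrt r\,\tilde\sigma_0\big).$$

Some $\beta$ between $q_{00}/r$ and $2-q_{11}/r$ makes these vectors parallel. Taking $w_z$ proportional to $\operatorname{sd}F_z$ then gives $V_-=V^*$.

At $\beta=1$ we have $F_1=y_1-1$ and $F_0=1-y_0$, whose standard deviations add up to $\sqrt{V_c}$. The sum of the two vectors has length $\sqrt{V^*}$ for every $\beta$. Thus $V^*\le V_c$, with equality exactly when the vectors are parallel at $\beta=1$. That condition reads $(r-q_{00})/q_{00}=(r-q_{11})/q_{11}$, or $q_{00}=q_{11}$, which is equivalent to $E[y_0]+E[y_1]=1$. ∎

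*Proof of Theorem 1(b).* Let $y_0,y_1$ be independent, each equal to one with probability $p$. As $p\to0$, Eq. (6) gives $V^*=2p\,(1+o(1))$, whereas $V_c=4p(1-p)$. ∎
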